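# THE COST OF UNKNOWN DOMINATING POINTS: BLACK-BOX GAUSSIAN RARE-EVENT SIMULATION OUTSIDE A CONVEX SAFE REGION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient importance samplers for Gaussian rare events are built from the dominating points of the rare-event set. We study what it costs not to know these points. The input is a standard Gaussian vector, the black box reports only pass or fail, and the safe region is convex and contains the origin. Suppose we know that there are at most $k$ dominating points and that the failure probability lies in $[e^{-L},1/2]$. We give a two-stage procedure that, with probability 0.9, attains relative error $\varepsilon$ using $O(\varepsilon^{-2}kL^2\log^{10}(kL))$ calls, in every dimension. Conversely, for $\varepsilon=1/4$, $k$ at most polynomial in $L$ and sufficiently large dimension, every adaptive procedure needs $(kL^2)^{1-o(1)}$ calls as $L\to\infty$, even for unions of $k$ half-spaces. The upper bound needs no mixing assumption. The lower bound shows that the costs of rarity and of multiple failure modes multiply.

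## 1 INTRODUCTION

Estimating a small probability $p$ by crude Monte Carlo takes on the order of $1/p$ samples. For Gaussian inputs, importance sampling (IS) avoids this cost by shifting the mean to the dominating points of the rare-event set (Sadowsky and Bucklew 1990). For a union of $k$ known half-spaces, a related mixture attains relative error $\varepsilon$ with $O(k/\varepsilon^2)$ samples, whatever $p$ and the dimension (Owen et al. 2019). Overlooking one dominating point, however, can ruin the estimate (Glasserman and Wang 1997).

Huang, Lam and Zhao (2018) asked what can be done when the set is visible only through pass/fail calls. They search a box uniformly for an approximate dominating point and then use it for IS. Their efficiency analysis covers one dominating point in two dimensions, and for several points they offer a heuristic. This leaves open how many calls it takes to account for all the dominating points, particularly in dimensions where a space-filling search is impossible.

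As an example, think of a linear structure under a random load with many components. It fails if any of $k$ responses exceeds its limit, and the simulator reports only whether it failed. The safe region is convex, and neither the failure directions nor their relative importance is known.

This paper treats convex safe regions with at most $k$ dominating points and $e^{-L}\le p\le1/2$. Theorem 2 shows that $\varepsilon^{-2}kL^2$ calls suffice, up to powers of $\log(kL)$, in every dimension. Theorem 3 gives a nearly matching lower bound for all adaptive procedures. At accuracy $1/4$ and for $k$ at most polynomial in $L$, the optimal number of calls, in the worst case over sets and dimensions, is therefore

$$\big(kL^2\big)^{1+o(1)}.$$

Our procedure also has two stages, but it never locates a dominating point. The first stage learns quantiles of a score, and the second uses them to split particles moving by the Ornstein–Uhlenbeck process. Theorem 1 bounds its cost for an arbitrary measurable score, in terms of one geometric quantity. For the lower bound, the difficulty is that every call tests all $k$ half-spaces at once, and might gain a little information on each. We show that this gives almost no advantage.

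Several lines of work are close to ours. Arief et al. (2021) certify upper and lower bounds on $p$ for monotone black boxes. Deo and Murthy (2021) obtain asymptotically efficient black-box IS in fixed dimension. Learning a half-space takes a number of queries that grows with the dimension (see Diakonikolas et al. 2025). Subset simulation (Au and Beck 2001) and adaptive splitting cost about $\varepsilon^{-2}\log^2(1/p)$ if exact conditional sampling is granted (Guyader et al. 2011). With implementable moves, limit theorems are known (Cérou et al. 2019), but the variance depends on the dynamics, and Arief et al. (2021) point out the lack of efficiency guarantees. Dean and Dupuis (2009) prove efficiency of splitting from a subsolution, which requires a model. Vence-Nogueira (2026) shows that sampling a Gaussian tilted by an $\ell$-Lipschitz black box has dimension-free complexity $\Theta(\ell e^{\ell^2/8})$. For tilts strong enough to reach a rare event, this is a power of $1/p$. We know of no published version of either of our bounds.

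We borrow several techniques. The particle rule and its martingale analysis come from weighted ensemble methods (Huber and Kim 1996; Aristoff 2018). Lemma 1 combines the exponential weights of Davies (1987) with a Gaussian Hardy inequality (cf. Brandolini et al. 2007). The lower bound draws on the hardness of norm estimation (Indyk and Woodruff 2003), direct-sum arguments (Bar-Yossef et al. 2004), entropy decrement by conditioning (Raghavendra and Tan 2012) and, in spirit, random restrictions (Håstad 1986).

Section 2 collects background. Section 3 presents and analyzes the procedure. Section 4 proves the lower bound, and Section 5 concludes.

## 2 BASIC BACKGROUND

Let $X\sim\mu=N(0,I)$ on $\mathbb R^m$ and $p=P(X\in\mathcal R)$. Throughout, $e^{-L}\le p\le1/2$ for a given integer $L\ge3$. Unmarked integrals and function norms refer to $\mu$, and $C$ denotes absolute constants that may change from line to line.

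Write $\bar\Phi$ for the standard normal tail. On $t\ge0$, the function $e^{t^2/2}\bar\Phi(t)$ is decreasing and comparable to $1/(1+t)$. Also,

$$\bar\Phi(t-s)\le e^{s(1+t_+)}\bar\Phi(t)\qquad(t\in\mathbb R,\ s\ge0).\tag{1}$$

Points $a_1^*,\dots,a_k^*\in\mathcal R$ are dominating points if $\mathcal R\subseteq\bigcup_i\{x:a_i^{*\prime}(x-a_i^*)\ge0\}$. With $\eta=\operatorname{dist}(0,\mathcal R)>0$, a union bound then gives

$$P(X\in\theta\mathcal R)\le k\,\bar\Phi(\theta\eta)\qquad(0<\theta\le1).\tag{2}$$

Our upper bound uses only (2), so it also covers curved boundaries that have no finite dominating set.

The Ornstein–Uhlenbeck semigroup is $P_tf(x)=E f(e^{-t}x+\sqrt{1-e^{-2t}}X)$. It is self-adjoint, with generator $-\mathcal N$ and $\int\xi\,\mathcal Nu=\int\nabla\xi\cdot\nabla u$. We use the following facts. Those without a reference are standard (see Bakry et al. 2014).

**(F1)** For Lipschitz $\xi$, the logarithmic Sobolev and Jensen inequalities give $2\int\|\nabla\xi\|^2\ge\log(1/\mu(\xi\ne0))\int\xi^2$. Hypercontractivity gives $\|P_tf\|_2\le\|f\|_{1+e^{-2t}}$.

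**(F2)** (Ehrhard 1984) Let $\varphi\ge0$ be Lipschitz. Let $\varphi_*$ be the nondecreasing function on $\mathbb R$ for which $\varphi_*(Z)$, $Z\sim N(0,1)$, has the law of $\varphi(X)$. Then $E\varphi_*'(Z)^2\le\int\|\nabla\varphi\|^2$.

**(F3)** (Davies 1992) For sets $A,B$ at distance at least $s$, $\int_BP_t1_A\le\sqrt{\mu(A)\mu(B)}\,e^{-s^2/(4t)}$.

**(F4)** We have $\|\nabla P_t\rho\|\le P_t\|\nabla\rho\|$. The function $\mathcal I=\phi\circ\bar\Phi^{-1}$ is concave, where $\phi$ is the normal density.

**(F5)** Suppose a linear functional has variance $\sigma^2$ under a Gaussian law. After conditioning on a convex set, its variance is at most $\sigma^2$, and it exceeds its mean by more than $s\sigma$ with probability at most $e^{-s^2/2}$.

## 3 TWO-STAGE SPLITTING FOR UNKNOWN RARE-EVENT SETS

We first suppose that $\mathcal R=\{g\ge\gamma\}$ and that a call returns the score $g(x)$, where $g$ is any measurable function. Section 3.4 builds a score from pass/fail calls.

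Order the inputs by their scores, breaking ties by an extra Gaussian coordinate that $g$ ignores. Write $y\succeq x$ for this order, and let $U(x)=P(X\succeq x)$. Then $U(X)$ is uniform on $(0,1)$. A measurable set $B$ is an *upper set* if $y\succeq x\in B$ implies $y\in B$. Upper sets are nested, with $U\le\mu(B)$ on $B$ and $U\ge\mu(B)$ off $B$. Put $\pi=U\vee p$ and define the *defect*

$$D(g)=\sup_{x,y}\frac{\pi(x)}{\bar\Phi\big(\bar\Phi^{-1}(\pi(y))-\|x-y\|\big)}\in[1,1/p].\tag{3}$$

It measures how much faster rarity can be lost with distance than for a nonconstant linear score, whose defect is 1. Given a bound $D\ge D(g)$, set

$$\Lambda=\lceil\log(DL)\rceil,\quad\lambda=50L\Lambda^2,\quad T=\lambda\Lambda,\quad q_j=8^{-j},\quad\psi(t)=t\log(e/t).$$

On $(0,1]$, $\psi$ is increasing and concave, and $\psi(t)/t$ is decreasing. Let $Q=\lambda(\lambda+\mathcal N)^{-1}$. This kernel runs the Ornstein–Uhlenbeck process for an exponential time of rate $\lambda$, so it can be sampled without calling $g$.

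A *particle* $(x,a,t)$ has a position, a weight and a generation. Creating one costs one call. A *run* of size $n$ starts with $n$ independent particles $(X,1/n,0)$. To *expand* $(x,a,t)$ with weight $\omega$, we remove it and do the following.

- If $t\ge T$, deposit mass $a/T$ at $x$.
- If $t<2T-1$, create $\lfloor a/\omega+V\rfloor$ children $(y,\omega,t+1)$, where $V$ is uniform on $(0,1)$ and the positions $y$ are independent draws from $Q(x,\cdot)$.

A run is finished when no particle remains, and its output $\nu$ is the deposited measure. Given sets $A_0,\dots,A_j$, with $A_0$ the whole space, define $\omega_j(x)=\psi(q_i)/n$, where $i\le j$ is the largest index with $x\in A_i$.

---

**Algorithm 1:** Two-stage splitting with learned levels.

**Input:** $L$, $D$ and $\varepsilon\in(0,1)$. Let $n=\lceil64C_*DT\rceil$, with $C_*$ from Lemma 3. Let $K$ be the least odd integer above $\log_2(100L)$.

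**Output:** An estimate $\hat p$.

**Stage 1:** Start $K$ runs of size $n$. For $j=0,1,\dots,L-1$:

1. Copy each run, including its deposits, and finish the copy with the weights $\omega_j$. Call these copies *pilots*. Let $\hat\nu(B)$ be the median of their $K$ outputs $\nu(B)$.
2. Let $z$ be the highest deposit point of the pilots with $\hat\nu\{x\succeq z\}\ge q_{j+1}$. If there is none, or $\hat\nu(\mathcal R)\ge q_{j+1}$, or $j=L-1$, go to Stage 2.
3. Set $A_{j+1}=\{x\succeq z\}$. In the original runs, expand particles outside $A_{j+1}$ with the weights $\omega_{j+1}$ until none is left outside.

**Stage 2:**

4. Replace $n$ by $\lceil n/\varepsilon^2\rceil$, also in $\omega_j$. Finish one fresh run with the weights $\omega_j$ and return $\hat p=\nu(\mathcal R)$.

---

### 3.1 A Weighted Bound for the Resolvent

The variance of a run is governed by the density of a process started inside the rare-event set. This process may be far from equilibrium. The next lemma shows that it nevertheless cannot move away from the set without spreading out.

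**Lemma 1** (Weighted resolvent bound) Let $f\ge0$ be bounded with $\int f=1$. Let $0<\kappa\le1$ and $u=\kappa(\kappa+\mathcal N)^{-1}f$. For every 1-Lipschitz $G$,

$$\int u^2\,\psi(\bar\Phi(G))\le C+C\int fu\,\psi(\bar\Phi(G)).$$

*Proof.* The function $u$ is nonnegative, bounded and Lipschitz, and $\int u=1$. For bounded Lipschitz $\xi\ge0$,

$$\int\nabla u\cdot\nabla\xi=\kappa\int(f-u)\xi\le\int f\xi.\tag{4}$$

For $s\ge e$, take $\xi=\min\{(u-s/2)_+,s/2\}$. Then $\int\|\nabla\xi\|^2\le s/2$ by (4), and $\mu(\xi\neq0)\le2/s$. By (F1),

$$\mu(u\ge s)\le\frac4{s\log(s/2)}\le\frac C{s\log s}.$$

Let $H=2\log u+\log\log u$ on $\{u>e\}$ and $H=0$ elsewhere. If $t^2=2\log s+\log\log s$, then $1/(s\log s)\le\sqrt3\,e^{-t^2/2}/t$. Hence $\mu(H>t^2)\le C\bar\Phi(t)$ for all $t\ge0$. Since $e^{t^2/2}\bar\Phi(t)$ decreases, there is an absolute $c$ with $\mu(H-c>t^2)\le\bar\Phi(t)$ for all $t\ge0$. So $(H-c)_+$ is stochastically dominated by $Z_+^2$.

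Let $\varphi\ge0$ be bounded and Lipschitz. Expanding $E(\varphi_*'(Z)-Z\varphi_*(Z)/2)^2\ge0$ and integrating by parts gives $EZ^2\varphi_*^2\le4E\varphi_*'^2+2E\varphi_*^2$. The Hardy–Littlewood rearrangement inequality and (F2) now yield

$$\int\varphi^2(H-c)\le EZ^2\varphi_*(Z)^2\le4\int\|\nabla\varphi\|^2+2\int\varphi^2.\tag{5}$$

Put $w=(1+G_+^2)^{1/2}e^{-G_+^2/2}$. This weight is within constant factors of $\psi(\bar\Phi(G))$, and $\|\nabla\log w\|\le G_+$. With $\varphi=u\sqrt w$,

$$\nabla u\cdot\nabla(uw)=\|\nabla\varphi\|^2-\tfrac14\varphi^2\|\nabla\log w\|^2\ge\|\nabla\varphi\|^2-\tfrac14\varphi^2G_+^2.$$

Use (4) with $\xi=uw$, and then (5). With $c'=3/2+c/4$, we get

$$\int u^2w\le\int fuw+\int u\cdot\Big[uw\Big(c'+\frac{G_+^2-H}4\Big)\Big].$$

As $\int u=1$, it remains to bound the bracket above by a constant. If $\log u\le1+G_+^2/4$, the bracket is at most $e(1+G_+^2)^{1/2}e^{-G_+^2/4}(c'+G_+^2/4)\le C$. Otherwise $u>e$, and with $z=uw$,

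$$G_+^2-H=-2\log z+\log(1+G_+^2)-\log\log u\le2\log(2/z).$$

The bracket is then at most $z(c'+\frac12\log(2/z))$, which is bounded above on $z>0$. $\square$

### 3.2 Error When Using Approximate Levels

Fix an upper set $B$ with $q=\mu(B)\in[p,1/2]$. Let $\beta=\bar\Phi^{-1}(q)$ and $\rho(x)=\bar\Phi(\beta-\operatorname{dist}(x,B))$. Letting $y$ range over $B$ in (3) gives

$$U\vee q\le D\rho.\tag{6}$$

Let $f=1_B/q$, and define $v_{2T}=0$ and $v_t=1_{\{t\ge T\}}f/T+Qv_{t+1}$. Then $av_t(x)$ is the expected contribution of a particle $(x,a,t)$ and its descendants to $\nu(B)/q$.

**Lemma 2** (Size of the contributions) We have $\|v_0\|_2\le C$, and $\int\psi(\rho)\,Q(v_t^2)\le C$ for every $t$.

*Proof.* We have $\|v_0\|_2\le\|Q^Tf\|_2$ and $Q^T=EP_S$, where $S$ is a sum of $T$ exponentials with $ES=\Lambda$. A Chernoff bound gives $P(S<\Lambda/2)\le e^{-T/6}$. By (F1),

$$\|Q^Tf\|_2\le\|P_{\Lambda/2}f\|_2+e^{-T/6}\|f\|_2\le q^{-e^{-\Lambda}}+e^{-T/6+L/2}\le e+1.$$

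Next let $\theta=1-1/T$ and $v=T^{-1}\sum_{i\ge0}\theta^iQ^if$, so that $v_t\le\theta^{-2T}v\le16v$. Summing the series gives $Qv=u$ and $v=f/T+\theta u$, where $u=\kappa(\kappa+\mathcal N)^{-1}f$ and $\kappa=1/\Lambda$.

Since $\|\nabla\rho\|\le\mathcal I(\rho)$, (F4) and Jensen's inequality give $\|\nabla Q\rho\|\le\mathcal I(Q\rho)$. Thus $Q\rho=\bar\Phi(G)$ for a 1-Lipschitz $G$. Also $Q\rho\ge q$, so $\psi(Q\rho)\le\log(e/q)\,Q\rho$. Self-adjointness of $Q$, concavity of $\psi$ and Lemma 1 give

$$\int\psi(\rho)Q(v^2)\le\int v^2\psi(Q\rho)\le C+C\log(e/q)\int\Big(\frac{f^2}{T^2}+fu\Big)Q\rho.\tag{7}$$

For $i\ge1$, let $S_i=\{i<\sqrt L\operatorname{dist}(\cdot,B)\le i+1\}$. As $1+\beta\le1+\sqrt{2L}\le2\sqrt L$, (1) gives $\rho\le e^{2(i+1)}q$ on $S_i$, and $\rho\le e^2q$ outside $\bigcup_iS_i$. By (6), $\mu(S_i)\le De^{2(i+1)}q$. Moreover,

$$\int_0^\infty\lambda e^{-\lambda t-s^2/(4t)}dt\le2e^{-s\sqrt{\lambda/2}},$$

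and the right side equals $2e^{-5i\Lambda}$ at $s=i/\sqrt L$. Therefore (F3) gives

$$\sum_{i\ge1}\int_BQ(\rho1_{S_i})\le2q^2\sqrt D\sum_{i\ge1}e^{3(i+1)-5i\Lambda}\le\frac{Cq^2}L.$$

Since $f,u\le1/q$, the last integral in (7) is at most $e^2(T^{-2}+\int_Bu)+C/L$.

Finally, $\int_BP_tf=q\|P_{t/2}f\|_2^2$ decreases in $t$, and it is at most $q^{(1-e^{-t})/2}$ by (F1). As $\kappa\le1$,

$$\int_Bu\le\int_0^\infty e^{-t}q^{(1-e^{-t})/2}dt\le\frac2{\log(1/q)}.$$

Since $e^{-L}\le q\le1/2$, the right side of (7) is bounded by a constant. $\square$

Stage 1 chooses its weights from the runs themselves, so the analysis must allow adaptivity. Suppose that several runs start independently and are finished by a sequence of expansions. Each expansion uses fresh randomness, but the particle and its weight may depend on the whole past, including auxiliary randomness. The weights lie in a fixed compact subset of $(0,\infty)$, so the number of expansions is bounded.

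Let $(X_t)$ be the stationary chain with kernel $Q$. For any run and any $\Theta\ge0$,

$$E\sum_{\text{particles of generation }t}a\,\Theta(\text{ancestral path})=E\,\Theta(X_0,\dots,X_t).\tag{8}$$

Indeed, give each particle of an earlier generation the value $aE[\Theta\mid\text{its path}]$. Its children have expected total weight $a$, so its expansion preserves the expected total value. In particular, $E\nu=\mu$.

Call a weight $\omega$ used at $x$ *$j$-admissible* if

$$\tfrac12\psi(U(x)\vee q_j)\le n\omega\le16\,\psi(U(x)\vee q_j).$$

**Lemma 3** (Error of adaptive runs) Suppose that all weights are $j$-admissible, and that $B$ is an upper set with $p\vee(q_j/16)\le q=\mu(B)\le1/2$. There is an absolute $C_*$ such that, for every set $S$ of runs,

$$E\prod_{i\in S}\Big(\frac{\nu_i(B)}q-1\Big)^2\le\Big(\frac{C_*DT}n\Big)^{|S|}.$$

*Proof.* By (6), $U\vee q_j\le16D\rho$. So the weight used at $x$ is at most $\bar\omega(x)=256D\psi(\rho(x))/n$.

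For one run, let $M$ be the mass deposited so far in $B$, divided by $q$, plus $\sum av_t(x)$ over the current particles. This is a martingale that ends at $\nu(B)/q$. The number of children has variance at most its mean $a/\omega$. Hence expanding $(x,a,t)$ changes $M$ with conditional variance at most $a\omega Q(v_{t+1}^2)(x)$.

Define $c_{2T}=0$ and $c_t=\bar\omega\,Q(v_{t+1}^2)+Qc_{t+1}$. Then

$$\Psi=(M-1)^2+\sum_{\text{current particles}}a\,c_t(x)$$

is a nonnegative supermartingale. By Lemma 2, its initial mean is at most

$$\frac{\|v_0\|_2^2}n+\sum_{t=1}^{2T}\int\bar\omega\,Q(v_t^2)\le\frac{C_*DT}n.$$

Each expansion affects only one run, so $\prod_{i\in S}\Psi_i$ is also a supermartingale. Its initial factors are independent, which proves the claim. $\square$

### 3.3 Efficiency of the Two-stage Procedure

**Theorem 1** (Cost for an arbitrary score) Let $g$ be measurable with $D(g)\le D$, and let $e^{-L}\le p\le1/2$. The output of Algorithm 1 is unbiased. With probability at least 0.9, the algorithm returns $|\hat p-p|\le\varepsilon p$ and makes at most $C\varepsilon^{-2}DL^2\log^9(DL)$ calls.

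*Proof.* Unbiasedness follows from (8), conditionally on Stage 1.

*Weights.* Call $A_j$ *good* if $\mathcal R\subseteq A_j$ and $q_j/2\le\mu(A_j)\le2q_j$. Suppose that $A_0,\dots,A_j$ are good. Then $q_i/16\le U\le2q_i$ on $A_i\setminus A_{i+1}$, and $U\le2q_j$ on $A_j$. So $\omega_j$ is $j$-admissible, and outside $A_j$ it is $j'$-admissible for every $j'\ge j$.

To avoid conditioning on goodness, we define a comparison process for each $j$. It follows the original runs up to round $j$ and finishes them as the pilots of that round do. If Stage 1 ends earlier, or produces a set that is not good, it instead finishes them at once with the weights $\psi(U\vee q_j)/n$. All its weights are $j$-admissible, and earlier pilots count as auxiliary randomness.

*Accuracy.* In round $j$, consider the deterministic upper sets

$$B^+=\mathcal R\cup\{U\le2q_{j+1}\},\qquad B^-=\mathcal R\cup\{U\le q_{j+1}/2\}.$$

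Their measures are $p\vee2q_{j+1}$ and $p\vee(q_{j+1}/2)$. If a median has relative error at least $1/2$, then so do more than half of the pilots. By Lemma 3, Markov's inequality and a union bound, this has probability at most $2^K(4/64)^{K/2}=2^{-K}$. So outside an event of probability $2L2^{-K}\le0.02$, both $\hat\nu(B^\pm)$ have relative error below $1/2$ in every round reached with good sets.

Consider such a round. Since $\hat\nu(B^+)>q_{j+1}$, the point $z$ exists and lies in $B^+$. There are two cases.

- Suppose $\hat\nu(\mathcal R)\ge q_{j+1}$. Then $\mu(B^-)>\frac23q_{j+1}$, which forces $p>q_j/12$.
- Suppose $\hat\nu(\mathcal R)<q_{j+1}$. Then $z\notin\mathcal R$, so $\mathcal R\subseteq\{x\succeq z\}\subseteq B^+$, and $B^+\ne\mathcal R$ has measure $2q_{j+1}$. If $p<q_{j+1}/2$, then $\hat\nu(B^-)<q_{j+1}$, so $B^-\subseteq\{x\succeq z\}$. Whatever the value of $p$, the set $\{x\succeq z\}$ is therefore good.

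The second case is impossible at $j=L-1$, because $2q_L<e^{-L}$. Thus Stage 2 starts with $j$-admissible weights and $p>q_j/12$. By Lemma 3 with $B=\mathcal R$, its relative error exceeds $\varepsilon$ with probability at most $1/64$.

*Cost.* We count the calls made while all sets are good, using the comparison processes. By (8), a run with $j$-admissible weights, $j\le L$, has expected cost at most

$$n+4Tn\int_0^1\frac{dt}{\psi(t\vee q_j)}\le CTn\Lambda.$$

This bounds each original run, and it bounds Stage 2 by $CTn\Lambda/\varepsilon^2$.

A particle expanded in a pilot of round $j$ has an ancestor, possibly itself, in $\{U\le2q_j\}$. The stationary chain visits this set in its first $2T$ positions with probability at most $4Tq_j$. Since $1/\psi(t\vee q_j)$ is nonincreasing, (8) bounds the expected cost of all pilots of one run by

$$4Tn\sum_{j<L}\int_0^{1\wedge4Tq_j}\frac{dt}{\psi(t\vee q_j)}\le4Tn\Big(\sum_{j<L}\frac1{\log(e/q_j)}+C\log T\int_{q_L}^1\frac{dt}{\psi(t)}\Big)\le CTn\Lambda^2.$$

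Here we used that each $t$ lies in at most $C\log T$ of the intervals $[q_j,4Tq_j]$.

As $K\le C\Lambda$ and $Tn\le CDL^2\Lambda^6$, the expected total is at most $C\varepsilon^{-2}DL^2\Lambda^9$. The total exceeds 20 times this bound with probability at most 0.05. The three failure probabilities sum to less than 0.1. $\square$

### 3.4 Pass/Fail Calls and Multiple Dominating Points

**Theorem 2** (Upper bound) Let $\mathcal R$ be closed, with a convex complement that contains the origin. Suppose that $e^{-L}\le p\le1/2$ and that (2) holds, as it does when $\mathcal R$ has at most $k$ dominating points. Given $k$, $L$ and $\varepsilon$, there is an unbiased estimator that, with probability at least 0.9, has relative error at most $\varepsilon$ and uses at most

$$C\varepsilon^{-2}kL^2\log^{10}(kL)$$

pass/fail calls. The constant $C$ does not depend on the dimension.

*Proof.* Let $F(x)=\eta\inf\{t>0:x/t\notin\mathcal R\}$. The safe region is convex and contains the open ball of radius $\eta$. So $F$ is sublinear with $F(x)\le\|x\|$, and hence 1-Lipschitz. Convexity also shows that $\mathcal R$ contains the half-space tangent to this ball at a nearest point of $\mathcal R$. Together with (2), this gives

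$$P(F(X)\ge t)\ge\bar\Phi(t)\quad(t>0),\qquad P(F(X)\ge t)\le2k\bar\Phi(t)\quad(t\le\eta).$$

Let $J=\lceil L+\log k\rceil$ and $\Delta=\eta/J$. From $e^{-L}\le k\bar\Phi(\eta)$ we get $\eta^2\le2J$, so $\Delta\le1$ and $\Delta\eta\le2$.

Take the score $g=J\wedge\lfloor F/\Delta\rfloor$ and the threshold $\gamma=J$. For $1\le i\le J$, we have $g(x)\ge i$ exactly when $(J/i)x\in\mathcal R$. Bisection therefore evaluates $g$ with $\lceil\log_2(J+1)\rceil$ pass/fail calls, without knowledge of $\eta$.

Let $g(y)=i$ and $\|x-y\|=d$. Then $\pi(y)\ge\bar\Phi((i+1)\Delta)$. For $i<J$ this follows from $U(y)\ge P(g(X)\ge i+1)$, and for $i=J$ from $p\ge\bar\Phi(\eta)$. Also $\Delta g(x)\ge(i-1)\Delta-d$, so

$$\pi(x)\le P(g(X)\ge g(x))\le2k\,\bar\Phi((i-1)\Delta-d).$$

By (1), the ratio in (3) is at most $2ke^{2\Delta(1+\eta+\Delta)}\le2e^8k$. Theorem 1 with $D=2e^8k$ completes the proof. $\square$

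With a real-valued score, Theorem 1 also covers nonconvex safe regions. Let $g$ be 1-Lipschitz and $\beta=\bar\Phi^{-1}(p)$. The Gaussian isoperimetric inequality gives $\pi(y)\ge\bar\Phi(\beta-(\gamma-g(y))_+)$, and so

$$D(g)\le\sup_{s\ge0}\frac{P(g(X)\ge\gamma-s)}{\bar\Phi(\beta-s)}.$$

For instance, suppose the black box reports the distance to a closed set with dominating points $a_i^*$. The numerator is then at most $\sum_i\bar\Phi(\|a_i^*\|-s)$. Log-concavity of $\bar\Phi$ gives $D(g)\le\sum_i\max\{1,\bar\Phi(\|a_i^*\|)/p\}$.

## 4 COMPARISON WITH ARBITRARY ADAPTIVE PROCEDURES

Our hard instances are unions of $k$ random half-spaces. Lengthening one normal vector by a relative amount of order $\log(3k)/L$ changes $p$ by a constant factor. Detecting this takes about $L^2$ linear measurements of that vector, ignoring logarithms. We must show that a call cannot serve as such a measurement for many half-spaces at once.

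### 4.1 What Threshold Questions Reveal about a Scale

Let $Y$ be a random vector in $\mathbb R^m$, and let $\xi$ be an independent random seed. A procedure asks $n$ questions "is $a_t'Y\ge1$?", where $a_t$ is a function of $\xi$ and the earlier answers. Let $\Pi$ be the string of answers. Let $h$ be its conditional entropy given $\xi$, in nats, when $Y\sim N(0,I)$.

**Lemma 4** (Low-entropy answers hide the scale) There is an absolute $C_0$ with the following property. Suppose that an integer $r\ge1$ and numbers $b\ge2$, $\tau>0$ satisfy

$$\tau^2(C_0\log2n)^{4r}\big(b^2h+nb^{-r}+1\big)\le1.\tag{9}$$

Then the laws of $(\xi,\Pi)$ under $Y\sim N(0,I)$ and under $Y\sim N(0,(1+\tau)I)$ are within total variation distance 0.1.

*Proof.* Call the two laws of $Y$ the null and the alternative. We will reproduce $\Pi$ from noisy versions of $Y$, which have the same law in both cases, and a small number of exact linear measurements. Set

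$$\delta=10^{-6}n^{-3},\qquad s=\sqrt{2\log(1/\delta)},\qquad\alpha=1/(4s^2).$$

Write $Y=Z_0+\dots+Z_r$, with independent centered isotropic Gaussian terms. Under the null, $Z_j+\dots+Z_r$ has covariance $\alpha^{2j}I$. The alternative adds $\tau I$ to the covariance of $Z_r$ only. Steps 1 to 3 take place under the null.

*Step 1: A chain of observers.* There are observers $0,\dots,r$. An observer can *measure* question $t$, which reveals $a_t'Y$ exactly. After each question, its true answer is announced. Observer $j$ knows only $\xi$, the terms $Z_0,\dots,Z_{j-1}$, the announced answers, and the measurements of observers $0,\dots,j$. Its decisions will depend only on this knowledge.

Let $\Gamma_j$ be $N(Z_0+\dots+Z_{j-1},\alpha^{2j}I)$ conditioned on those measurements, with the measured vectors treated as fixed. Let $\mathcal K$ be the polyhedron defined by the announced answers. By induction over the observations, observer $j$'s posterior for $Y$ is $\Gamma_j$ conditioned on $\mathcal K$.

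At the start of question $t$, let $\sigma_j^2$ be the variance of $a_t'Y$ under $\Gamma_j$. Let $e_j$ be observer $j$'s posterior probability of the less likely answer. Knowledge increases with $j$, so $\sigma_{j+1}\le\alpha\sigma_j$. Binary entropy dominates the smaller of the two probabilities, and conditioning reduces entropy. So, summing over questions,

$$\sum_tEe_j\le h.\tag{10}$$

Each question goes first to observer 0. An observer $j$ who receives it acts as follows.

- If $e_j\le\delta$, it guesses the likelier answer. Otherwise we call it *uncertain*.
- An uncertain observer $r$ measures.
- An uncertain observer $j<r$ computes the relative entropy of the posterior law of $a_t'Y$ with respect to its law under $\Gamma_j$. It measures if this exceeds $(8b)^{-2}$. Otherwise it passes the question to observer $j+1$.

The probability that any guess is wrong is at most $n\delta$.

*Step 2: Observers $j<r$ seldom measure.* The quantity $-\log\Gamma_j(\mathcal K)$ is nonnegative and starts at zero. Announcing an answer raises it, in conditional expectation, by the conditional entropy of that answer. These increases have expected total at most $h$.

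Now consider a measurement seen by observer $j$. The posterior density of the measured value, relative to its law under $\Gamma_j$, is $\Gamma_j^{\rm new}(\mathcal K)/\Gamma_j(\mathcal K)$. So the measurement lowers the quantity, in conditional expectation, by the corresponding relative entropy. Hence observer $j$ makes at most $64b^2h$ measurements in expectation.

*Step 3: Uncertainty decays along the chain.* Suppose that observer $j$ passes a question, and put $\zeta=a_t'Y-1$. If $e_{j+1}>\delta$, then by (F5) observer $j+1$'s posterior mean of $\zeta$ is within $s\sigma_{j+1}$ of zero. By Chebyshev's inequality, that posterior gives probability at least $1/2$ to $|\zeta|\le2s\sigma_{j+1}$. Since $2s\sigma_{j+1}\le\sigma_j/(2s)$, we obtain

$$P^{(j)}(e_{j+1}>\delta)\le2P^{(j)}\big(|\zeta|\le\sigma_j/(2s)\big),$$

where $P^{(j)}$ is conditional on observer $j$'s knowledge.

By Pinsker's inequality, the laws of $\zeta$ under $P^{(j)}$ and $\Gamma_j$ are within $1/(8b)$ in total variation. Let $z\sigma_j$ be the absolute value of the mean of $\zeta$ under $\Gamma_j$. Then $\bar\Phi(z)\le e_j+1/(8b)$. Applying (1) at $z\wedge s$, and using $\bar\Phi(s)\le\delta<e_j$, gives

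$$\Gamma_j\big(|\zeta|\le\sigma_j/(2s)\big)\le\bar\Phi\Big(z-\frac1{2s}\Big)\le3\max\{\bar\Phi(z),\delta\}\le3e_j+\frac3{8b}.$$

Therefore $P^{(j)}(e_{j+1}>\delta)\le6e_j+1/b$.

Let $N_j$ be the expected number of questions on which observer $j$ is uncertain. By (10), $N_{j+1}\le6h+N_j/b$, and so $N_r\le12h+nb^{-r}$. With Step 2, the expected number of measurements by all observers is at most

$$W=(64rb^2+12)h+nb^{-r}.$$

*Step 4: Changing the scale.* Define a simulator that follows the same rules under either law, but announces the guessed or measured answers in place of the true ones. It aborts rather than exceed $100W$ measurements, and it aborts if a posterior is undefined. Under the null it agrees with the process above until the first wrong guess or an abort. So it outputs $\Pi$ with probability at least $1-n\delta-0.01\ge0.989$.

Its *record* consists of $\xi,Z_0,\dots,Z_{r-1}$ and the measurements. Put $\tau'=\tau\alpha^{-2r}$. After orthogonalization, each measurement reveals at most one fresh coordinate of $Z_r$. This contributes relative entropy at most

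$$\mathrm{KL}\big(N(0,1)\,\|\,N(0,1+\tau')\big)\le\tau'^2/4.$$

For $C_0$ large, (9) gives $\tau'\le1$ and $25W\tau'^2\le8\cdot10^{-4}$. By Pinsker's inequality, the two laws of the record are within total variation 0.02.

It remains to show that the simulator is also accurate under the alternative. Given the record, $Y$ is Gaussian with the same mean under both laws, and the two covariances differ by the factor $1+\tau'\le2$. Call a record *regular* if there is no abort and each announced answer has null conditional error probability at most $100n\delta$. By Markov's inequality, the record is irregular with null probability at most 0.021. Under the alternative this probability is then at most 0.041.

On a regular record, a null error probability $\bar\Phi(z)$ becomes at most $\bar\Phi(z/\sqrt2)$ under the alternative. We have $\bar\Phi(z/\sqrt2)^2\le\bar\Phi(z)$, as one sees by adding two independent normals. So some answer is wrong with conditional probability at most $n\sqrt{100n\delta}=0.01$. Under the alternative, the simulator thus fails to output $\Pi$ with probability at most 0.051. The required distance is at most $0.011+0.02+0.051<0.1$. $\square$

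### 4.2 The Lower Bound

**Theorem 3** (Lower bound) For each integer $r\ge1$ there are $c_r,L_r>0$ with the following property. Let $L\ge L_r$ and $1\le k\le\exp(L^{1/(2r+2)})$, and let $m$ be sufficiently large in terms of $k$ and $L$. Consider a randomized adaptive procedure that makes at most $n$ pass/fail calls. Suppose it has relative error at most $1/4$ with probability at least $3/4$ whenever $\mathcal R\subset\mathbb R^m$ is a union of $k$ closed half-spaces avoiding the origin, with $e^{-L}\le p\le1/2$. Then

$$n\ge c_r\,\frac{k^{1-2/r}L^2}{\log^{4r+3}(kL)}.$$

*Proof.* We may assume that $n\le kL^2$ and that exactly $n$ calls are made. Let

$$\mathcal R=\bigcup_{i\le k}\{x:Y_i'x\ge\sqrt{Lm}\},$$

where under the null the $Y_i$ are independent $N(0,I)$ vectors.

For each call, record the first index whose half-space contains the query point, or "none". The resulting string $\Pi^*$ takes at most $(k+1)^n$ values. Given the procedure's seed $\xi_0$, each value corresponds to a product event $\bigcap_i\{Y_i\in\mathcal K_i\}$. The conditional entropy of $\Pi^*$ given $\xi_0$ is therefore

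$$\sum_iE\log\frac1{\mu(\mathcal K_i)}\le n\log(k+1).$$

Fix an index $i$ whose term $h$ is at most $n\log(k+1)/k$.

Regard $\xi=(\xi_0,(Y_l)_{l\ne i})$ as the seed. A call at $x_t$ becomes a threshold question about $Y_i$. We take $a_t=0$ if an earlier half-space contains $x_t$, and $a_t=x_t/\sqrt{Lm}$ otherwise. Given $\xi$, the answer string determines $\Pi^*$ and has probability $\mu(\mathcal K_i)$. So its conditional entropy is $h$.

Under the alternative, give $Y_i$ the covariance $(1+\tau)I$, where $\tau=4\log(3k)/L$. For large $L$ we have $\tau\le1$, and

$$\bar\Phi\big(\sqrt{L/(1+\tau)}\big)\ge e^{L\tau/4}\,\bar\Phi(\sqrt L)=3k\,\bar\Phi(\sqrt L).$$

As $m\to\infty$, the norms $\|Y_l\|/\sqrt m$ concentrate. With probability tending to one, $p\le1.1k\bar\Phi(\sqrt L)$ under the null and $p\ge2.9k\bar\Phi(\sqrt L)$ under the alternative, and $e^{-L}\le p\le1/2$ under both. Comparing the estimate with $2k\bar\Phi(\sqrt L)$ thus separates the two laws of the seed and answers by at least $1/2-o(1)$ in total variation.

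Hence (9) fails for $b=2k^{1/r}$. This gives

$$\tau^2(C_0\log2n)^{4r}\Big(\frac{6k^{2/r}n\log(k+1)}k+1\Big)>1.$$

The factor before the large parenthesis is at most $C_r\log^{4r+2}(kL)/L^2$, for a constant $C_r$ depending only on $r$. By the assumption on $k$, this is below $1/2$ for large $L$. Rearranging proves the theorem. $\square$

When $\log k=L^{o(1)}$, and in particular when $k$ is polynomial in $L$, we may take $r$ arbitrarily large. Theorems 2 and 3 then give the rate $(kL^2)^{1+o(1)}$ stated in the introduction. The score used in Theorem 2 has defect at most $Ck$ and costs $O(\log(kL))$ pass/fail calls. So neither exponent in the product $DL^2$ of Theorem 1 can be lowered either.

## 5 CONCLUSION

For Gaussian inputs and a convex safe region, unknown dominating points can be handled from pass/fail calls at a cost that does not depend on the dimension. At fixed accuracy, each point costs about $\log^2(1/p)$ calls. In large dimension, and with at most polylogarithmically many points in $1/p$, no procedure improves this worst-case rate by a polynomial factor.

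The two bounds still differ by an arbitrarily small power of $k$ and by powers of $\log(kL)$. We have not determined the joint dependence on $k$ and $\varepsilon$, or the rate in small dimensions, where learning the boundary may be cheaper. The constants in Algorithm 1 were chosen for the proof, and we have not tested the procedure numerically.
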